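\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{Indexability Beyond Restarts: Exact Conditions for\\
Multi-State Partially Observable Restless Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meshram and Kaza showed, under order assumptions, that a multi-state
partially observable restless bandit is indexable if resting the arm
sends it to a fixed state. We allow an arbitrary passive transition
matrix $P$. For three or more hidden states we find all pairs of a
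discount factor $\beta$ and a matrix $P$ that guarantee indexability,
whatever the rewards, the active transitions and the signals. Two models
are considered. 1) If resting gives no information, the guarantee holds
if and only if $\beta\le1/2$, or $P$ is the identity, or $P$ has rank
one. 2) If resting reveals the new state, the guarantee holds if and only
if, for every set of states, the discounted times needed to enter that
set from any two states have ratio at least $\beta$. In the second model,
a restart that fails with probability $\delta$ guarantees indexability
exactly when $\beta\le1/(1+\delta)$. No order assumption is used. We also
give the Whittle index of a restart arm in terms of optimal stopping.
\end{abstract}

\section{Introduction}

Restless multi-armed bandits (RMABs) with hidden states model channel
selection, recommendation, maintenance and health outreach. The usual
approach is that of Whittle \cite{Whittle88}. The activation constraint
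is replaced by a subsidy for resting, and each arm is ranked by the
subsidy at which resting it becomes optimal. This ranking makes sense
only for an indexable arm, that is, one whose resting set grows with the
subsidy. Classical arms, which freeze when rested, are always indexable
\cite{Gittins79,Whittle80}. Restless arms need not be \cite{Whittle88}.

For more than two hidden states, the known results are of three kinds.
The first kind assumes a restart. Meshram and Kaza \cite[Theorem~1]{MK21}
prove indexability on an interval of subsidies when resting restarts the
arm, assuming monotone rewards, totally positive ($\mathrm{TP}_2$)
transitions and ordered signals. Akbarzadeh and Mahajan \cite{AM22,AM24}
treat arms that restart when played. Related reinitializing arms appear
in \cite{Jacko09,Villar16}, and threshold policies for restart problems
in \cite{APZ26}. The second kind assumes $\beta\le1/2$ \cite{Liu25}; see
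also \cite{AM22,LWZ}. The third kind restricts both actions. Recent
examples are the Lipschitz conditions for threshold policies in
\cite{KMK26} and for indexability of three-state collapsing bandits in
\cite{MKK26}. The result closest to ours is \cite[Proposition~2]{AM22}.
It shows that a fully observed arm is indexable if its active kernel $K$
has equal rows, or if $\beta<1/2$, or if
\begin{equation}\label{eq:AM}
\max_{x,z}\sum_y[\beta K_{zy}-K_{xy}]^+\le(1-\beta)^2/\beta .
\end{equation}
All these conditions are sufficient conditions only.

Here we determine exactly how far the theorem of \cite{MK21} extends when
only the passive matrix and the discount factor are restricted. We do
this for Model~1 of \cite{MK21}, whose indexability was left open there,
and for their Model~2 with the restart replaced by an arbitrary matrix.
In Model~2 the answer is a condition on entrance times, and it covers
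many arms that do not restart. In Model~1 the three known guarantees are
the only ones: for every other passive matrix and every $\beta>1/2$ we
construct an arm that is not indexable. Our sufficient condition also
applies to fully observed arms. There it contains the three conditions of
\cite{AM22} quoted above, and it raises the admissible failure
probability of a restart from order $(1-\beta)^2$ to the optimal value
$(1-\beta)/\beta$.

Section~\ref{sec:model} describes the models. Section~\ref{sec:struct}
contains the structural lemmas and the main theorem, and
Section~\ref{sec:ex} gives examples. The longer proofs are in the
Appendix.

\section{Model Description}\label{sec:model}

An RMAB consists of independent arms, one of which is played at each time
while the others rest. Rewards are discounted by $\beta\in(0,1)$. The
Lagrangian relaxation pays a subsidy $W\in\mathbb R$ for each rest and
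separates the arms. Indexability is therefore a property of a single arm.

\subsection{A single-armed restless bandit and preliminaries}

The hidden state $X_t$ lies in $\mathcal S=\{1,\dots,n\}$. Beliefs are
row vectors in the probability simplex $\Pi$, whose vertices are
$e_1,\dots,e_n$. Functions on $\mathcal S$ are column vectors, and $\one$
is the constant function $1$. We write $u^+=\max\{u,0\}$ and
$u^-=\max\{-u,0\}$, and $\|\cdot\|$ is the supremum norm.

Action $a=1$ (play) or $a=0$ (rest) has reward vector $r^a$ and
transition matrix $P^a$. We write $P=P^0$. As in \cite{MK21}, a play in
state $j$ produces a signal $k$ from a finite set with probability
$q_{jk}$, independently of the transition. For a bounded function $f$ on
$\Pi$, let $K_af(\pi)$ be the expected value of $f$ at the next belief
when action $a$ is taken at $\pi$. The two models differ in $K_0$.

\subsubsection*{1) Model 1}
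Nothing is observed when the arm rests, so $K_0f(\pi)=f(\pi P)$.

\subsubsection*{2) Model 2}
The state reached by a rest is observed, so
$K_0f(\pi)=\sum_j(\pi P)(j)f(e_j)$.

\medskip
For $P=\one e_m$ the two models coincide with Model~2 of \cite{MK21},
which contains their Model~3.

We make two standard reductions. Adding $\beta P^av-v$ to $r^a$, for both
$a$, changes the value of every policy from $\pi$ by $-\pi v$. Taking
$v=(I-\beta P)^{-1}r^0$, we may assume $r^0=0$, and we write $r$ for the
resulting $r^1$. We also subtract $W/(1-\beta)$ from all values, which
turns the subsidy into a charge for playing. The value function is then
the unique bounded solution of
\begin{equation}\label{eq:DP}
\begin{aligned}
V(\pi,W)&=\max\{V(\pi,1,W),V(\pi,0,W)\},\\
V(\pi,1,W)&=\pi r-W+\beta K_1V(\pi,W),\\
V(\pi,0,W)&=\beta K_0V(\pi,W).
\end{aligned}
\end{equation}
Put $\Delta(\pi,W)=V(\pi,1,W)-V(\pi,0,W)$. From a given initial belief, a
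policy $\phi$ has value $R(\phi)-WN(\phi)$, where
$N(\phi)\in[0,1/(1-\beta)]$ is its expected discounted number of plays.
A policy is optimal if and only if it almost surely takes a maximizing
action in \eqref{eq:DP} at every time.

\section{Structural Results and Indexability}\label{sec:struct}

We first give one test showing that $\Delta$ is monotone in $W$, and one
test showing that it changes sign in the wrong direction. We then state
the constructions to which the second test is applied.

\subsection{Structural Properties}

\begin{lemma}[Monotonicity in the subsidy]\label{lem:mono}
Suppose that every $y:\Pi\to[0,1]$ with $\beta K_0y\le y$ satisfies
\begin{equation}\label{eq:exc}
\beta\,(\sup K_0y-\inf y)\le1-\beta .
\end{equation}
Then $\Delta(\pi,W)$ is nonincreasing in $W$ for every $\pi$.
\end{lemma}

\begin{proof}
Let $W_1<W_2$, and put
\[
y=\frac{1-\beta}{W_2-W_1}\bigl(V(\cdot,W_1)-V(\cdot,W_2)\bigr),
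\qquad \theta=1-\beta+\beta\inf y .
\]
Then $0\le y\le1$ and $\inf y\le\theta$. The corresponding scaled
differences of the two action values are $\beta K_0y$ for resting and
$1-\beta+\beta K_1y\ge\theta$ for playing. It therefore suffices to prove
$\beta K_0y\le\theta$. A difference of two maxima is at least the smaller
of the two differences, so
\[
y\ge\min\{\beta K_0y,\theta\}.
\]
Suppose $\sup\beta K_0y>\theta$; in particular $\theta<1$. Let
$y_c=\min\{y,c\}$. The number $\sup\beta K_0y_c$ is continuous in $c$. It
is at most $\beta\theta<\theta$ at $c=\theta$, and it exceeds $\theta$ at
$c=1$. Hence it equals $\theta$ for some $c\in(\theta,1)$. For this $c$,
\[
y_c\ge\min\{\beta K_0y,\theta\}\ge\beta K_0y_c,
\qquad \inf y_c=\inf y .
\]
Applying \eqref{eq:exc} to $y_c/c$ gives
$1-\beta=\theta-\beta\inf y\le c(1-\beta)$, a contradiction.
\end{proof}

We say that an arm has a \emph{reversal} if
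$\Delta(x,W_1)<0<\Delta(x,W_2)$ for some belief $x$ and some $W_1<W_2$.
The next lemma is a form of the known relation between indexability and
marginal work or passive time \cite{NM01,Liu25}.

\begin{lemma}[Test for a reversal]\label{lem:rev}
Let $\Delta(x,0)=0$. Suppose that, among the policies optimal from $x$ at
$W=0$, each one that begins with a rest has larger $N$ than each one that
begins with a play. Then the arm has a reversal.
\end{lemma}

\begin{proof}
Deterministic policies are maps from finite observation sequences to
$\{0,1\}$. They form a compact metrizable space on which $R$ and $N$ are
continuous. Let $\phi'$ be optimal at $W=0$ and begin with a play.
Suppose $\Delta(x,W_i)\le0$ for some positive $W_i\to0$, and take
$\phi_i$ optimal at $W_i$ and beginning with a rest. Then
\[
R(\phi_i)-W_iN(\phi_i)\ge R(\phi')-W_iN(\phi'),
\qquad R(\phi_i)\le R(\phi'),
\]
so $N(\phi_i)\le N(\phi')$. A limit point of $(\phi_i)$ is optimal at
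$W=0$, begins with a rest and has $N\le N(\phi')$. This contradicts the
hypothesis, so $\Delta(x,W)>0$ for small $W>0$. The same argument with
the actions exchanged gives $\Delta(x,W)<0$ for $W<0$ close to $0$.
\end{proof}

For $A\subseteq\mathcal S$, run the chain $P$ from state $j$ and let
$\tau_A=\inf\{t\ge1:X_t\in A\}$. The discounted entrance time is
\[
T_j(A)=\mathrm E_j\sum_{t=0}^{\tau_A-1}\beta^t .
\]
The vector $T(A)$ is the unique solution of the linear system
$T_j=1+\beta\sum_{l\notin A}P_{jl}T_l$.

\begin{lemma}[Reversal in Model 2]\label{lem:m2}
Let $n\ge3$, and suppose $\beta T_k(A)>T_i(A)$ for some $A,i,k$. Then
some arm of Model~2 with passive matrix $P$ has a reversal.
\end{lemma}

The arm is built so that, once rested, it waits for $A$ and is then
played forever. A play near $e_i$ leads near $e_k$, where this wait is
longer. The proof is in Appendix~\ref{app:m2}.

For Model~1, fix a stationary distribution $\mu$ of $P$. The space
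$F=\{g\in\mathbb R^n:\mu g=0\}$ is invariant under $P$, and
$\mathbb R^n=F\oplus\mathbb R\one$. Thus $P$ acts on $F$ as a scalar
$\alpha$ if and only if
\begin{equation}\label{eq:scalar}
P=\alpha I+(1-\alpha)\one\mu .
\end{equation}
For every other matrix we can make a short wait exactly as good as an
immediate play.

\begin{lemma}[Tie with a short wait]\label{lem:tie}
Let $\beta>1/2$, and suppose $P$ is not of the form \eqref{eq:scalar}.
There are $x\in\Pi$ and $g,h\in F$ with the following properties, where
$s_t=\beta^txP^tg$ and $\Theta=\{t\ge1:s_t=s_0\}$.
\begin{itemize}
\item $s_0=\max_{t\ge0}s_t>0$, and $\Theta$ is not empty.
\item Every $t\in\Theta$ satisfies $\beta^t>1-\beta$ and
$xh>\max\{0,xP^th\}$.
\end{itemize}
\end{lemma}

The proof, in Appendix~\ref{app:tie}, uses $\operatorname{tr}P\ge0$ to
select suitable eigenvalues.

\begin{lemma}[Reversal in Model 1, nonscalar case]\label{lem:m1a}
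Under the hypotheses of Lemma~\ref{lem:tie}, some arm of Model~1 with
passive matrix $P$ and a single signal has a reversal.
\end{lemma}

In this arm, a play at $x$ is the last play. A play after the short wait
is followed by playing forever, which gives $N=\beta^t/(1-\beta)>1$. The
proof is in Appendix~\ref{app:m1a}.

\begin{lemma}[Reversal in Model 1, scalar case]\label{lem:m1b}
Let $n\ge3$ and $\beta>1/2$, and let $P$ have the form \eqref{eq:scalar}
with $\alpha\notin\{0,1\}$. Then some arm of Model~1 with passive matrix
$P$ and two signals has a reversal.
\end{lemma}

Here a rare but valuable signal puts a kink in the value of playing,
while hardly changing the number of plays. The proof is in
Appendix~\ref{app:m1b}.

\subsection{Indexability and Whittle index}

Let $U_0(W)=\{\pi\in\Pi:\Delta(\pi,W)\le0\}$.

\begin{definition}[Indexability \cite{Whittle88}]
An arm is indexable if $U_0(W)$ grows from $\emptyset$ to $\Pi$ as $W$
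runs through $\mathbb R$. Its Whittle index is then
$W(\pi)=\min\{W:\pi\in U_0(W)\}$.
\end{definition}

\begin{definition}[Universal pair]
The pair $(\beta,P)$ is universal for a model if every arm of that model
with discount factor $\beta$ and passive matrix $P$ is indexable. The
rewards, the matrix $P^1$ and the signals are arbitrary.
\end{definition}

\begin{theorem}[Indexability]\label{thm:main}
Let $n\ge3$, let $0<\beta<1$, and let $P$ be an $n\times n$ stochastic
matrix.
\begin{enumerate}
\item $(\beta,P)$ is universal for Model~1 if and only if $\beta\le1/2$,
or $P=I$, or $P$ has rank one.
\item $(\beta,P)$ is universal for Model~2 if and only if
\begin{equation}\label{eq:T}
\beta\max_jT_j(A)\le\min_jT_j(A)
\qquad\text{for every }A\subseteq\mathcal S .
\end{equation}
\end{enumerate}
Both conditions are sufficient for every $n$. When a condition fails and
$n\ge3$, some arm on the same $n$ states has a reversal, and the reversal
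persists under small changes of $P^1$, $q$ and $r$.
\end{theorem}

\begin{proof}
If $W>\|r\|$, then $V=0$ and $U_0(W)=\Pi$. If $W\le0$, then
$|V+W/(1-\beta)|\le\|r\|/(1-\beta)$, so $\Delta\to\infty$ uniformly as
$W\to-\infty$. Thus only the monotonicity of $U_0$ is in question.

\emph{Sufficiency in Model 1.} If $\beta\le1/2$, the left side of
\eqref{eq:exc} is at most $\beta\le1-\beta$. If $P$ has rank one, then
$P=\one\mu$. In that case $K_0y$ is the constant $y(\mu)$ and
$\inf y\ge\beta y(\mu)$, so \eqref{eq:exc} holds again.
Lemma~\ref{lem:mono} applies in both cases. If $P=I$, resting is optimal
exactly when $V(\pi,W)=0$, and $V$ is nonnegative and nonincreasing in
$W$.

\emph{Sufficiency in Model 2.} Let $y:\Pi\to[0,1]$ satisfy
$\beta K_0y\le y$, and put $v_j=y(e_j)$. Then $K_0y(\pi)=\pi Pv$, so
\begin{equation}\label{eq:convex}
\beta(\sup K_0y-\inf y)\le\max_j(\beta Pv)_j-\beta\min_j(\beta Pv)_j .
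\end{equation}
The vector $v$ lies in the polyhedron $\{v:\beta Pv\le v\le\one\}$. This
polyhedron is bounded, because $\beta Pv\le v$ implies $v\ge0$. The right
side of \eqref{eq:convex} is convex in $v$, so it is largest at a vertex.

The constraints $v_j\le1$ and $v_j\ge(\beta Pv)_j$ cannot both be tight,
and a vertex has $n$ tight constraints. Hence a vertex satisfies $v=1$ on
some set $A$ and $v=\beta Pv$ off $A$. It follows that
\[
(\beta Pv)_j=\mathrm E_j\beta^{\tau_A}=1-(1-\beta)T_j(A).
\]
At this vertex the right side of \eqref{eq:convex} equals
\[
(1-\beta)\bigl(1+\beta\max_jT_j(A)-\min_jT_j(A)\bigr),
\]
which is at most $1-\beta$ by \eqref{eq:T}. Lemma~\ref{lem:mono} applies.

\emph{Necessity.} An arm with a reversal is not indexable.
Lemmas~\ref{lem:m1a} and~\ref{lem:m1b} give such an arm in Model~1, and
Lemma~\ref{lem:m2} gives one in Model~2. Finally, $\Delta(x,W)$ is a
locally uniform limit of its finite-horizon versions. It is therefore
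continuous in $(P^1,q,r)$, and a reversal persists.
\end{proof}

For $P=\one e_m$, the number $T_j(A)$ does not depend on $j$.
Theorem~\ref{thm:main} therefore contains \cite[Theorem~1]{MK21}, for all
real subsidies and without the order assumptions. This special case is
the counterpart of the restart results of \cite{AM22,AM24} with the
actions exchanged. The new assertions are the criterion \eqref{eq:T} and
the necessity in Model~1.

There is a simpler sufficient condition. For a stochastic kernel $K$ on a
countable set, let $\delta(K)=\sup_{x,z}\sum_y[K_{zy}-K_{xy}]^+$ be its
Dobrushin coefficient.

\begin{corollary}\label{cor:dob}
An arm of Model~2 is indexable if $\beta(1+\delta(P))\le1$. A fully
observed arm with countably many states and bounded rewards is indexable
if $\beta(1+\delta(K))\le1$ for the kernel $K$ of either action.
\end{corollary}

\begin{proof}
The proof of Lemma~\ref{lem:mono} holds on any state space and for any
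bounded rewards, and so do the limits of $U_0$ as $W\to\pm\infty$.
Suppose first that the hypothesis concerns the passive kernel, with
coefficient $\delta$. Let $y$ be as in Lemma~\ref{lem:mono} and put
$b=\inf y$. Then $\beta\inf K_0y\le b$ and
$\sup K_0y\le\inf K_0y+\delta(1-b)$. Hence
\[
\beta(\sup K_0y-b)\le(1-\beta)b+\beta\delta(1-b)\le1-\beta .
\]
For the active kernel, exchange the two actions. This changes the signs
of both $W$ and $\Delta$, so the monotonicity of $\Delta$ is preserved.
\end{proof}

Condition \eqref{eq:AM} implies
$\delta(K)\le(1-\beta)+(1-\beta)^2/\beta=(1-\beta)/\beta$. So
Corollary~\ref{cor:dob} contains \eqref{eq:AM}, as well as the cases of
equal rows and of $\beta\le1/2$.

The index of a restart arm is approximated by simulation in \cite{MK21}.
The retirement argument of \cite{Whittle80} gives an exact
representation. Let $E$ be the bounded solution of the stopping problem
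\[
E(\pi,\lambda)=\max\{0,\ \pi r-\lambda+\beta K_1E(\pi,\lambda)\},
\]
and let $\gamma(\pi)=\min\{\lambda:E(\pi,\lambda)=0\}$ be the Gittins
index.

\begin{lemma}[Whittle index of a restart arm]
In Model~1 with $P=\one\mu$,
\[
W(\pi)=\gamma(\pi)-\beta E\bigl(\mu,\gamma(\pi)\bigr).
\]
\end{lemma}

\begin{proof}
The map $\lambda\mapsto W=\lambda-\beta E(\mu,\lambda)$ is an increasing
bijection of $\mathbb R$, since $E$ is continuous and nonincreasing in
$\lambda$. Put $M=\beta E(\mu,\lambda)/(1-\beta)$. The function
$M+E(\cdot,\lambda)$ solves \eqref{eq:DP}, with value $M$ for resting and
$M+\pi r-\lambda+\beta K_1E(\pi,\lambda)$ for playing. So resting is
optimal at $\pi$ if and only if $\lambda\ge\gamma(\pi)$.
\end{proof}

\section{Examples and Discussion}\label{sec:ex}

We give three examples, all with $n\ge3$.

The first is an unreliable restart, $P=\delta I+(1-\delta)\one e_m$ with
$0<\delta<1$. Here $\delta(P)=\delta$. For $A=\{m\}$ we have $T_m=1$ and
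$T_j=1/(1-\beta\delta)$ for $j\ne m$. By Theorem~\ref{thm:main} and
Corollary~\ref{cor:dob}, the pair is universal for Model~2 if and only if
$\beta\le1/(1+\delta)$. Thus the corollary is sharp. At $\beta=0.95$ it
allows $\delta\le1/19$, whereas \eqref{eq:AM} with $K=P$ requires
$\delta\le1/361$. In Model~1 the outcome of the restart is not seen, and
the threshold is $1/2$ however small $\delta$ is.

In the second example $P$ is a cyclic permutation of the $n$ states, so
$\delta(P)=1$. For nonempty $A$ we have
$1\le T_j(A)\le1+\beta+\dots+\beta^{n-1}$, and a singleton attains both
bounds. The pair is universal for Model~2 if and only if
$\beta+\dots+\beta^n\le1$. This allows some $\beta>1/2$, so \eqref{eq:T}
covers more than Corollary~\ref{cor:dob}.

The third example shows that total positivity does not help in Model~1.
Let $n=3$, $\beta>1/2$, $0<\delta\le2/3$, and let $\mu$ be uniform. With
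$f_1=(-1,0,1)^{\mathsf T}$ and $f_2=(1,-2,1)^{\mathsf T}$, put
\[
P=\one\mu+\tfrac\delta2f_1f_1^{\mathsf T},\qquad
x=(0,\tfrac9{10},\tfrac1{10}),\qquad
g=f_1+\tfrac{1-\beta\delta}{17}f_2,\qquad
h=-f_1-\tfrac14f_2 .
\]
The matrix $P$ is $\mathrm{TP}_2$, and $Pf_1=\delta f_1$, $Pf_2=0$. We get
$s_0=\beta\delta/10$, $s_t=(\beta\delta)^t/10$ for $t\ge1$, and
$xh>0>xPh$. These data satisfy Lemma~\ref{lem:tie} with $\Theta=\{1\}$.
The vectors $g$ and $-h$ are strictly increasing. So, for small values of
its parameters, the construction \eqref{eq:arm} gives an increasing
reward, and the rows of $P^1$ move monotonically from $\mu$ towards
$e_3$. The resulting arm has two $\mathrm{TP}_2$ matrices and monotone
rewards, and it is not indexable. Its passive matrix can be arbitrarily
close to a restart.

\section{Concluding Remarks}

We have found all passive dynamics that guarantee indexability with three
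or more hidden states. When the outcome of a rest is observed, the
guarantee given by a restart degrades gradually, as described by
\eqref{eq:T}. When it is not observed and $\beta>1/2$, only an exact
restart or an exact freeze gives a guarantee. Any further indexability
theorem for Model~1 must therefore restrict the rewards, the active
transitions or the signals.

The necessity statements concern the guarantee, and particular arms may
be indexable when it fails. Their proofs use a third state, and we make
no claim of necessity for $n=2$.

\section*{Appendix}
\setcounter{subsection}{0}

Throughout the Appendix $W=0$, and we drop $W$ from the notation.
Auxiliary symbols are local to each proof.

\subsection{Proof of Lemma~\ref{lem:m2}}\label{app:m2}

We use a single signal, so a play sends $\pi$ to $\pi P^1$.

\emph{Step 1: reduction to a stopping problem.} Given $P^1$ and
$c\in\mathbb R^n$, let $E$ be the bounded solution of
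$E(\pi)=\max\{0,\pi c+\beta E(\pi P^1)\}$. Put
\[
v=(I-\beta P)^{-1}\bigl(E(e_j)\bigr)_{j\in\mathcal S},\qquad
h=\beta Pv,\qquad r=c+h-\beta P^1h .
\]
The function $V(\pi)=\pi h+E(\pi)$ has $V(e_j)=v_j$. It solves
\eqref{eq:DP}, with value $\pi h$ for resting and
\[
\Delta(\pi)=\pi c+\beta E(\pi P^1).
\]
In particular, $\Delta(\pi)>0$ if $\pi c>0$. Also $\Delta(\pi)<0$ if
$\pi c<0$ and either $\pi P^1=\pi$ or $\Delta(\pi P^1)<0$.

\emph{Step 2: choice of $P^1$ and $c$.} For $s\in(0,1)$ we construct
$P^1$, $c$ and a belief $x$ with the following properties.
\begin{itemize}
\item[(i)] $e_j(P^1)^tc>0$ for all $j\in A$ and $t\ge0$.
\item[(ii)] $\Delta(e_j)<0$ for $j\notin A$, and $\Delta(xP^1)<0$.
\item[(iii)] $xc=0$, and $x\to e_i$, $xP^1\to e_k$ as $s\to0$.
\end{itemize}
The hypothesis forces $i\ne k$ and $A\ne\emptyset,\mathcal S$. So there
is a third state $m$ such that $\{i,k,m\}$ meets both $A$ and its
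complement. For every other state $j$ let $e_jP^1=e_j$, with $c_j=1$ if
$j\in A$ and $c_j=-1$ otherwise. Write $[j,l]=(1-s)e_j+se_l$, and put
\[
d=\frac s{1-s},\quad s'=s(1-s),\quad \eta=\frac{s(1-\beta)}2,\quad
b=\frac{1-s+\eta}s,\quad b'=\frac2{s'(1-\beta)} .
\]
The six possible cases are as follows.
\[
\begin{array}{c|ccc|c|c|c}
A\cap\{i,k,m\}&e_iP^1&e_kP^1&e_mP^1&(c_i,c_k,c_m)&x&xP^1\\ \hline
\{i,k\}&e_k&e_k&e_m&(d,\ d/2,\ -1)&[i,m]&[k,m]\\
\{m\}&e_k&e_k&e_m&(-d,\ -2d,\ 1)&[i,m]&[k,m]\\
\{i,m\}&[k,m]&e_k&e_m&(d,\ -1,\ 1/s)&[i,k]&(1-s')e_k+s'e_m\\
\{k\}&[k,m]&e_k&e_m&(-d,\ 1,\ -1/s')&[i,k]&(1-s')e_k+s'e_m\\
\{i\}&[k,i]&[k,i]&e_k&(b,\ -1,\ -b/d)&[i,m]&(1-s')e_k+s'e_i\\
\{k,m\}&[k,i]&e_k&e_k&(-b',\ 1,\ b'/d)&[i,m]&(1-s')e_k+s'e_i
\end{array}
\]
Property (iii) is immediate. Properties (i) and (ii) follow from the two
rules of Step~1 and the following facts.
\begin{itemize}
\item In rows 1--4, every mixture of $e_k$ and $e_m$ is fixed by $P^1$.
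The values of $xP^1c$ are $-s/2$, $-s$, $-s^2$ and $-s'$. The value of
$[k,m]c$ is $s>0$ in row~3 and $1-s-1/(1-s)<0$ in row~4.
\item In row 5, $[k,i]$ is fixed and $[k,i]c=\eta>0$, so $E([k,i])=s/2$.
Hence $\Delta(e_k)=-1+\beta s/2<0$ and
$\Delta(xP^1)=(1-s)\eta-s+\beta s/2\le-s/2$.
\item In row 6, the segment from $e_k$ to $e_i$ is invariant and
$\pi c\le1$ on it. At a point of it with $\pi(i)\ge s'$ we have
$\Delta(\pi)\le1/(1-\beta)-b's'<0$. This covers $e_i$ and $xP^1$.
\end{itemize}

\emph{Step 3: the reversal.} By (ii) and (iii), $\Delta(x)=0$. By (i) and
(ii), an optimal policy that rests continues to rest until it observes a
state in $A$, and then plays forever. So an optimal policy that rests at
$x$ has
\[
N=\frac1{1-\beta}-xT(A).
\]
An optimal policy that plays at $x$ must rest at $xP^1$, and it has
\[
N=\frac1{1-\beta}-\beta\,xP^1T(A).
\]
As $s\to0$, the first number minus the second tends to
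$\beta T_k(A)-T_i(A)>0$. Lemma~\ref{lem:rev} applies for small $s$. \qed

\subsection{Proof of Lemma~\ref{lem:tie}}\label{app:tie}

Eigenvalues in this proof are those of $P$ on $F$, counted with
multiplicity. They have modulus at most $1$, and their sum is
$\operatorname{tr}P-1\ge-1$.

We use one identity. If $s_0=s_1=1$ and
$s_{t+2}=(w_1+w_2)s_{t+1}-w_1w_2s_t$, then generating functions give, for
$t\ge2$,
\begin{equation}\label{eq:H}
1-s_t=(1-w_1)(1-w_2)H_{t-2},\qquad
\sum_{j\ge0}H_jz^j=\frac1{(1-z)(1-w_1z)(1-w_2z)} .
\end{equation}

\emph{Case 1: all eigenvalues are real.} Let $\lambda_2$ be the largest.
There is a two-dimensional invariant subspace $F'\subseteq F$ on which
$P$ is not scalar and has eigenvalues $\lambda_1\le\lambda_2$. Indeed,
take eigenvectors for two distinct eigenvalues, or a Jordan chain of
length two if all eigenvalues are equal.

The restrictions of beliefs to $F'$ form a set with nonempty interior in
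the dual of $F'$, because $\one\notin F'$. The eigenvectors of the
adjoint of $P|_{F'}$ lie on at most two lines. So for some belief $x$,
the functionals $x$ and $xP$ are linearly independent on $F'$. Choose
$g,h\in F'$ with $xg=\beta xPg=1$, $xh=1$ and $xPh=0$. Then \eqref{eq:H}
holds with $w_i=\beta\lambda_i$.

We claim that every $H_j$ is positive. If $w_2\ge0$, this holds because
$1/((1-z)(1-w_1z))$ has positive coefficients. If $w_2<0$, all
eigenvalues are negative, so $|w_1|+|w_2|\le\beta$. In that case
\[
H_j=\sum_{l=0}^j(-1)^lb_l,\qquad b_l=\sum_{i=0}^l|w_1|^i|w_2|^{l-i},
\]
and $0<b_{l+1}\le(|w_1|+|w_2|)b_l<b_l$. The claim follows. Hence
$\Theta=\{1\}$, and $\beta>1-\beta$ by assumption.

\emph{Case 2: there are nonreal eigenvalues, and all of them have real
part below $-1/2$.} Their sum is below $-1$, so there is a real
eigenvalue $\lambda'>0$. Let $f$ be a real eigenvector for it, and let
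$\varphi$ be an eigenvector for a nonreal eigenvalue $\lambda$. Choose a
belief $x$ with $xf\ne0$ and $x\varphi\ne0$, and scale so that
$xf=x\varphi=1$. Put $w=\beta\lambda$, $w'=\beta\lambda'$, and
\[
C=\frac{1-\re(1/w)}{1-w'}>0,\qquad
g=Cf+\re(\varphi/w),\qquad h=\re\varphi .
\]
Then $s_t=Cw'^t+\re w^{t-1}$. Thus $s_0=s_1=Cw'+1>s_t$ for $t\ge2$. Also
$xh=1$ and $xPh=\re\lambda<0$.

\emph{Case 3: some eigenvalue $\lambda$ has $\im\lambda>0$ and
$\re\lambda\ge-1/2$.} Take an eigenvector $\varphi$ and a belief $x$ with
$x\varphi=1$. Put $w=\beta\lambda$, $h=\re\varphi$ and
$g=\re\varphi+\kappa\im\varphi$, so that
\[
s_t=\re w^t+\kappa\im w^t,\qquad s_0=1 .
\]
At $\kappa=0$ we have $\sup_{t\ge1}s_t\le\beta$. At
$\kappa_1=(1-\re w)/\im w$ we have $s_1=1$. Choose
$\kappa\in(0,\kappa_1]$ with $\sup_{t\ge1}s_t=1$. Since $s_t\to0$, the set
$\Theta$ is not empty. For $t\in\Theta$ we must have $\im w^t>0$, and so
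$xP^th=\re\lambda^t<1=xh$.

It remains to show that $s_t<1$ whenever $\beta^t\le1-\beta$. Such a $t$
is at least $2$. Since $s_t$ is affine in $\kappa$, it suffices to treat
$\kappa=\kappa_1$. For $t=2,3$, apply \eqref{eq:H} with $w_1=w$ and
$w_2=\bar w$, noting that $H_0=1$ and $H_1=1+2\re w>0$. For $t\ge4$ we
have
\[
\beta^t\le\min\{\beta^4,1-\beta\}<0.28,\qquad
\beta^{t-1}\le(\beta^t)^{3/4}<0.39 .
\]

Suppose first that $\re\lambda>1/2$. Write $w=\rho e^{i\omega}$ with
$0<\omega<\pi/2$. Then
\begin{align*}
s_t&=(1-\rho)\rho^{t-1}\frac{\sin t\omega}{\sin\omega}
+\rho^t\Bigl(\cos t\omega+\tan\frac\omega2\,\sin t\omega\Bigr)\\
&\le t(1-\rho)\rho^{t-1}+\sqrt2\,\beta^t
\le\tfrac12+0.28\sqrt2<1,
\end{align*}
where we used $t(1-\rho)\rho^{t-1}\le(1-1/t)^{t-1}\le1/2$.

Suppose next that $|\re\lambda|\le1/2$. We claim that
$|\im\lambda^t|/\im\lambda\le2/\sqrt3$. If $|\lambda|^2\le1/3$, the ratio
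is at most $t|\lambda|^{t-1}\le4\cdot3^{-3/2}<1$. Otherwise its square is
at most $|\lambda|^6/(|\lambda|^2-1/4)$. This is at most $4/3$, because
$u^3\le\frac43(u-\frac14)$ holds at $u=1/3$ and at $u=1$, and hence
between them by convexity. Therefore
\[
s_t=\re w^t+(1-\re w)\,\beta^{t-1}\frac{\im\lambda^t}{\im\lambda}
\le\beta^t+\frac2{\sqrt3}\Bigl(\beta^{t-1}+\frac{\beta^t}2\Bigr)<0.9 .
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:m1a}}\label{app:m1a}

Take $x,g,h,\Theta$ from Lemma~\ref{lem:tie}. The set $\Theta$ is finite,
since $s_t\to0$. Choose $c$ with $\max\{0,xP^th\}<c<xh$ for all
$t\in\Theta$. Put $\ell=c\one-h$ and $L=\|\ell\|$. Then
\[
x\ell<0,\qquad \mu\ell>0,\qquad xP^t\ell>0\quad(t\in\Theta).
\]

\emph{Step 1: a perturbed tie.} Let $g_\eta=g+\eta h$. Fix $\eta_0>0$ so
small that two things hold for $|\eta|\le\eta_0$. First,
$xg_\eta\ge s_0/2$. Second, $xg_\eta-\beta^txP^tg_\eta$ is bounded below
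by a positive constant for $t\notin\Theta\cup\{0\}$. For $t\in\Theta$
this difference equals $\eta(xh-\beta^txP^th)$, which has the sign of
$\eta$. Define
\[
G(\pi)=\pi g_\eta-\varepsilon L+\beta\varepsilon(\pi\ell)^- .
\]
This is within $2\varepsilon L$ of $\pi g_\eta$. By the intermediate value
theorem, for every small $\varepsilon>0$ there is
$\eta\in(-\eta_0,\eta_0)$ such that
\begin{equation}\label{eq:Gtie}
G(x)=\max_{t\in\Theta}\beta^tG(xP^t)
>\sup_{t\notin\Theta\cup\{0\}}\beta^tG(xP^t)\ge0 .
\end{equation}

\emph{Step 2: the arm.} Let $\gamma\ge s_0/2$ be the largest entry of
$g_\eta$, attained at state $j$. Define
\begin{equation}\label{eq:arm}
\pi P^1=\mu+\frac{\varepsilon(\pi\ell+L)}\gamma\,(e_j-\mu),\qquad
r=g_\eta-\varepsilon L\one-\beta\varepsilon\ell .
\end{equation}
The coefficient of $e_j-\mu$ lies in $[0,4\varepsilon L/s_0]$. So for
small $\varepsilon$ the matrix $P^1$ is stochastic, and
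$\pi P^1P^t\ell>0$ for all $\pi\in\Pi$ and $t\ge0$. Since $\mu g_\eta=0$
and $e_jP^tg_\eta\le\gamma$, it follows that
\begin{equation}\label{eq:Gafter}
G(\pi P^1P^t)\le G(\pi P^1)=\varepsilon\,\pi\ell\qquad(t\ge0).
\end{equation}
Put $V(\pi)=\sup_{t\ge0}\beta^tG(\pi P^t)\ge0$. By \eqref{eq:Gafter},
$V(\pi P^1)=\varepsilon(\pi\ell)^+$, and so
$\pi r+\beta V(\pi P^1)=G(\pi)$. Also
$V(\pi)=\max\{G(\pi),\beta V(\pi P)\}$. Thus $V$ solves \eqref{eq:DP}, and
$G$ is the value of playing.

\emph{Step 3: the reversal.} By \eqref{eq:Gtie}, $\Delta(x)=0$. By
\eqref{eq:Gafter}, $G$ is negative at every belief $xP^1P^t$. So an
optimal policy that plays at $x$ never plays again, and it has $N=1$.

By \eqref{eq:Gtie}, an optimal policy that rests at $x$ first plays at a
time $t\in\Theta$. It does so at a belief $\pi$ with $\pi\ell>0$. For any
such $\pi$, \eqref{eq:Gafter} gives
$\Delta(\pi P^1)\ge(1-\beta)\varepsilon\pi\ell>0$, and again
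$\pi P^1\ell>0$. The policy therefore plays at all times from $t$ on, and
$N=\beta^t/(1-\beta)>1$. Lemma~\ref{lem:rev} applies. \qed

\subsection{Proof of Lemma~\ref{lem:m1b}}\label{app:m1b}

Since $0\le\operatorname{tr}P=1+(n-1)\alpha\le n$, we have
$-1/2\le\alpha<1$. If $\alpha<0$, all entries of $\mu$ are positive,
because the diagonal of $P$ is nonnegative. Label the states so that
$m=\mu(1)<1$. Fix $\theta\in(m,1)$ and an integer $L\ge2$ with
$\beta^L<2\beta-1$.

We describe a belief by two linear coordinates $(u,y)$, where $y=\pi(1)$.
A rest sends $(u,y)$ to $(\alpha u,p(y))$, where $p(y)=m+\alpha(y-m)$.
Steps 1--3 work on $\mathbb R\times[0,1]$. Step~4 defines the coordinate
$u$ and realizes the construction in $\Pi$.

The value of playing will be $u+\psi(y)$ for a continuous function
$\psi$. For any such $\psi$, put
\[
v_t(u,y)=\beta^t\bigl(\alpha^tu+\psi(p^ty)\bigr)\quad(t\ge0),\qquad
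J_t(y)=\frac{\beta^t\psi(p^ty)-\psi(y)}{1-(\beta\alpha)^t}\quad(t\ge1),
\]
where $p^t$ is the $t$-th iterate of $p$. Then
\begin{equation}\label{eq:J}
v_0-v_t=\bigl(1-(\beta\alpha)^t\bigr)\bigl(u-J_t(y)\bigr),
\qquad 1-(\beta\alpha)^t\ge1-\beta .
\end{equation}
We need two conditions, one at a point $z$ and one at a point $y$:
\[
\text{(A)}\quad\max_{1\le t<L}J_t(z)<\sup_{t\ge1}J_t(z),
\qquad\qquad
\text{(B)}\quad\sup_{t\ge2}J_t(y)<J_1(y).
\]
The quantity $J_t(y)$ is continuous in $(\psi,y)\in C[0,1]\times[0,1]$,
uniformly in $t$. So both conditions persist under small changes of
$\psi$ and $y$.

\emph{Step 1: a function with one kink.} We find $C>0$, $b\in(0,\theta)$
and $z\in[m,\theta)$ such that
\[
\psi^*(y)=\operatorname{sgn}\alpha+C(b-y)^+
\]
satisfies (A) at $z$ and (B) at $\theta$. Write $\theta_t=p^t\theta$ and
$j_t=(1-\beta^t)/(1-(\beta\alpha)^t)$.

Let $\alpha<0$. Take $z=m$ and $b=\theta_3$. Then $0\le\theta_1<b<m$, and
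$\theta_t\ge b$ for $t\ne1$. We have $J_t(z)=j_t<1$ and $j_t\to1$, which
gives (A). Also $J_t(\theta)=j_t$ for $t\ge2$, while $J_1(\theta)>1$ for
large $C$. This gives (B).

Let $\alpha>0$. Then $j_t$ is strictly increasing, being a positive
multiple of $\sum_{i<t}\beta^i/\sum_{i<t}(\beta\alpha)^i$. Put
$D=\beta^{-L-1}/(1-\alpha)$, and choose an integer $d\ge1$ with
$\beta^{d+L}D/(1-\beta)<j_2-j_1$. Take $z=\theta_d$, $b=\theta_{d+L}$ and
$C=D/(b-m)$. Then
\[
\psi^*(\theta_t)=1+D\bigl(1-\alpha^{t-d-L}\bigr)^+ .
\]
Hence $J_t(z)=-j_t<0$ for $t\le L$ and $J_{L+1}(z)>0$, which gives (A).
Moreover $J_1(\theta)=-j_1$, and
$J_t(\theta)\le-j_2+\beta^{d+L}D/(1-\beta)$ for $t\ge2$. This gives (B).

\emph{Step 2: signals, transitions and rewards.} Let
$\Lambda=b(1-\theta)/(\theta(1-b))\in(0,1)$, and let $\varepsilon>0$ be
small. A play produces signal~1 with probability $\varepsilon$ in state~1
and with probability $\varepsilon\Lambda$ in the other states. Otherwise
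it produces signal~2. The signal probabilities and the posterior
probabilities of state~1 are
\[
\sigma_1(y)=\varepsilon\bigl(y+\Lambda(1-y)\bigr),\quad
\sigma_2=1-\sigma_1,\quad
Y_1(y)=\frac{\varepsilon y}{\sigma_1(y)},\quad
Y_2(y)=\frac{(1-\varepsilon)y}{\sigma_2(y)} .
\]
With $\kappa=(1-\theta)/(1-b)$ we have
$\sigma_1(y)(Y_1(y)-\theta)=\varepsilon\kappa(y-b)$. The map $Y_2$ is an
increasing homeomorphism of $[0,1]$, and it tends uniformly to the
identity as $\varepsilon\to0$. After signal $k$, let the next point be
$(u_k(y),z)$, where
\[
u_k(y)=B\bigl(\theta-Y_k(y)\bigr),\qquad
B=\frac C{\beta\varepsilon\kappa\chi},\qquad
\chi=1+\beta\alpha^- .
\]

For $\psi\in C[0,1]$ put $E_\psi(u)=\sup_{t\ge0}v_t(u,z)-v_0(u,z)$. This
is continuous in $u$, and $|E_\psi-E_{\psi'}|\le2\|\psi-\psi'\|$. For
$\psi=0$ it equals $\chi u^-$. Let
$\psi_0(y)=\operatorname{sgn}\alpha+C(b-y)$, and consider the map
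\[
\psi\longmapsto\psi_0+\beta\sigma_1E_\psi(u_1)
\]
on $C[0,1]$. It has Lipschitz constant at most $2\varepsilon$, and it
sends $0$ to $\psi_0+C(y-b)^+=\psi^*$. It therefore has a fixed point
$\bar\psi$, and $\|\bar\psi-\psi^*\|\le2\varepsilon\|\bar\psi\|$. Hence
$\bar\psi\to\psi^*$ as $\varepsilon\to0$.

Let $E=E_{\bar\psi}$, and let $u^*=\sup_{t\ge1}J_t(z)$, computed with
$\bar\psi$. By \eqref{eq:J}, $E(u)=0$ if and only if $u\ge u^*$. As
$\varepsilon\to0$, the number $u^*$ stays bounded and $B\to\infty$. So the
equation $u_2(\bar\theta)=u^*$ has a solution $\bar\theta$, and
$\bar\theta\to\theta$.

Now fix $\varepsilon$ so small that $z<\bar\theta<1$, that $\bar\psi$
satisfies (A) at $z$ and (B) at $\bar\theta$, and that
\begin{equation}\label{eq:count}
1+\frac{\varepsilon+\beta^L}{1-\beta}<\frac\beta{1-\beta(1-\varepsilon)} .
\end{equation}
The last inequality can be met because $\beta^L<2\beta-1$. Define
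\[
\psi=\bar\psi+\beta\sigma_2E(u_2).
\]
Since $u_2$ is decreasing, $\psi=\bar\psi$ on $[0,\bar\theta]$. This
interval contains all the points $p^tz$ and $p^t\bar\theta$. Hence
$E_\psi=E$, the number $u^*$ is unchanged, and $\psi$ satisfies (A) at $z$
and (B) at $\bar\theta$. From now on $v_t$ and $J_t$ refer to $\psi$.

Let the reward for playing be the affine function
\begin{equation}\label{eq:reward}
u+\psi_0(y)-\beta B(\theta-y)-\beta\psi(z),
\end{equation}
and put $V=\sup_{t\ge0}v_t$. We have $V(u,z)=u+\psi(z)+E(u)$ and
$\sigma_1u_1+\sigma_2u_2=B(\theta-y)$. So the reward \eqref{eq:reward}
plus $\beta\sum_k\sigma_kV(u_k,z)$ equals
\[
u+\psi_0(y)+\beta\sum_{k}\sigma_k(y)E(u_k(y))=u+\psi(y)=v_0(u,y).
\]
Also $\beta V(\alpha u,p(y))=\sup_{t\ge1}v_t(u,y)$. Thus $V$ satisfies
the dynamic program, and $v_0$ is the value of playing.

\emph{Step 3: the reversal.} Choose $y_x\in(\bar\theta,1)$ so close to
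$\bar\theta$ that (B) holds at $y_x$, that $p(y_x)<\bar\theta$, and that
\begin{equation}\label{eq:window}
\max_{1\le t<L}J_t(z)<u_2(y_x)<u^* .
\end{equation}
Let $x=(J_1(y_x),y_x)$. By \eqref{eq:J}, at $x$ we have
$v_0=v_1>\sup_{t\ge2}v_t$. In particular $\Delta(x)=0$.

Suppose an optimal policy plays at $x$. With probability at least
$1-\varepsilon$ it reaches $(u_2(y_x),z)$. There, \eqref{eq:J} and
\eqref{eq:window} give $v_t<v_0<V$ for $1\le t<L$. So the policy then
rests at least $L$ times, and its $N$ is at most the left side of
\eqref{eq:count}.

Suppose an optimal policy rests at $x$. It must play at time~1, at a
point with $y<\bar\theta$. A play at any point with $y<\bar\theta$,
followed by signal~2, leads to a point $(u,z)$ with $u>u^*$. There playing
is strictly optimal by \eqref{eq:J}, and again $z<\bar\theta$. So the
policy keeps playing at least until the first signal~1, and its $N$ is at
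least the right side of \eqref{eq:count}.

\emph{Step 4: realization on $n$ states.} Choose a belief $\zeta$ with
positive entries and $\zeta(1)>y_x$. Since $n\ge3$, there is $f\ne0$ with
$\mu f=\zeta f=0$. Then $Pf=\alpha f$. The vectors $f$, $\one$ and
$e_1^{\mathsf T}$ are linearly independent, because $\mu(1)\ne\zeta(1)$.
So there is a row vector $\xi$ with $\xi\one=\xi(1)=0$ and $\xi f=1$.

Define $u=M\pi f$, where $M$ is large. The segment from $\mu$ to $\zeta$
contains beliefs with coordinates $(0,z)$ and $(0,y_x)$. Both have
positive entries, since $z=m$ occurs only when $\alpha<0$. Adding
$(u/M)\xi$ to either of them changes its first coordinate to $u$ and
keeps $y$. Thus, for large $M$, there are beliefs with coordinates
\[
\bigl(B(\theta-1),z\bigr),\qquad(B\theta,z),\qquad
\bigl(J_1(y_x),y_x\bigr).
\]
Take the first as row~1 of $P^1$, the second as every other row, and the
third as $x$. The belief after a play and signal $k$ then has coordinates
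$(u_k(y),z)$. The reward \eqref{eq:reward} is affine in $\pi$, so it
equals $\pi r$ for some $r\in\mathbb R^n$.

The function $V$ of Step~2, read as a function on $\Pi$, is bounded and
solves \eqref{eq:DP}. It is therefore the value function of this arm. By
Step~3, \eqref{eq:count} and Lemma~\ref{lem:rev}, the arm has a reversal.
\qed

\end{document}
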